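# A SHORT PROOF OF LOCAL CONVERGENCE FOR FIXED-NORM LEAST-CHANGE SECANT UPDATES OF NONSQUARE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorems of Bourji and Walker on quasi-Newton iterations for parameter-dependent systems. Their assumptions are retained: the updating norm is fixed, the Jacobian is Hölder continuous at the solution, and the secant data are consistent with a reference matrix that yields a contraction. Local linear convergence, for linearly convergent parameters, comes from one nonincreasing quantity. The inequality that makes this quantity nonincreasing also gives the asymptotic rate of q-linearly convergent iterates. Direct and inverse updates are treated together; as in the original, the rate for inverse updates requires bounded inverses and an asymptotic secant condition.

**Key words.** least-change secant updates, parameter-dependent systems, local convergence, superlinear convergence

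**AMS(MOS) subject classification.** 65H10

## 1. Introduction.

Suppose that a zero $(x_*,\lambda_*)$ of $F:\mathbf R^n\times\mathbf R^m\to\mathbf R^n$ is sought while the parameter runs through a given sequence $\lambda_k\to\lambda_*$. A quasi-Newton step for this problem is

$$x_{k+1}=x_k-B_k^{-1}\{F(x_k,\lambda_k)+C_k(\lambda_{k+1}-\lambda_k)\},\tag{1.1}$$

where the nonsquare matrix $[B_k,C_k]$ stands in for $F'=[F_x,F_\lambda]$. Bourji and Walker [2] maintain either this matrix or $[B_k^{-1},-B_k^{-1}C_k]$ by the least-change principle of Dennis and Schnabel [7]. Their main result, Theorems 4.1 and 4.2 of [2], establishes local linear convergence and determines the asymptotic rate, under hypotheses recalled in §3 below. Their Theorems 4.3 and 4.4 do the same for inverse updates.

The proof in [2] has five stages.

1. A representation of the update by iterated projections is taken from Dennis and Walker [8, §2] and used to obtain a bounded deterioration inequality.
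2. An induction gives r-linear convergence, and a second pass, with new constants, gives q-linear convergence (Theorem A.2).
3. A condition of Dennis–Moré type [6] is obtained by referring to the proof of [8, Thm. 3.3].
4. That condition is converted into a rate (Theorem A.3 and Proposition A.4).
5. A parallel theory, with most proofs omitted, covers inverse updates (Theorems A.5 and A.6).

The purpose of this paper is to prove all four theorems in full from two elementary one-step inequalities. In §2 we obtain an exact identity for the matrix error, using no formula for the update. In §3 we deduce that the squared matrix error plus a multiple of a power of a weighted iterate error cannot increase near the solution. This gives both kinds of linear convergence at once. The term discarded in that argument is the one that controls the asymptotic rate, so no further analysis of the update is needed. Direct and inverse updates are separated only in one short calculation. No lemma of [2] or [8] is used. Like [2], we do not treat norms that vary with the iteration, such as those of the DFP and BFGS updates. The Appendix gives two extensions, on which the main proof does not depend.

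Several of the ingredients have a history. Bounded deterioration and the telescoping of matrix errors are central to Broyden, Dennis, and Moré [3]. The general square-matrix theories closest to our subject are [8] and that of Martínez [11]. Both use orthogonal projections, first to obtain linear convergence through bounded deterioration and then, in a separate estimate, to obtain the rate. Squared Frobenius-norm estimates are familiar for particular updates; see Marwil [12], Griewank [9], and Lin, Ye, and Zhang [10]. Inequalities of the form (3.4) below are called quasi-Fejér in the theory of projection algorithms [5]. Potential functions were applied to BFGS updating by Byrd and Nocedal [4], and An [1] has recently used their potential, with square-summable secant errors, to get both bounded matrices and superlinear convergence for a BFGS variant. The weighted norm $|x|+\Gamma|\lambda|$ and the linearized error recursion are from [2]. What we add is the combination that makes these ideas suffice in the generality of [2]: the identity (2.1) for arbitrary structure and possibly unsatisfiable secant equations, a joint potential for matrix and iterate, and one majorant for both kinds of parameter convergence.

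The notation mostly follows [2]. We put $\bar n=n+m$, and a bar marks an element of $\mathbf R^{\bar n}$ or $\mathbf R^{n\times\bar n}$. Arbitrary norms $|\cdot|$ are fixed on $\mathbf R^n$ and $\mathbf R^m$. For $\bar x=(x,\lambda)$ we set
$$|\bar x|=\max\{|x|,|\lambda|\},\qquad |\bar x|_\Gamma=|x|+\Gamma|\lambda|.$$
Induced matrix norms are also written $|\cdot|$. An inner-product norm $\|\cdot\|$ is fixed on $\mathbf R^{n\times\bar n}$. The orthogonal projection onto an affine subspace $\mathbf X$ is $P_{\mathbf X}$, and $P^\perp_{\mathbf X}=I-P_{\mathbf X}$.

## 2. An identity for least-change updates.

Fix an affine subspace $\mathbf A\subseteq\mathbf R^{n\times\bar n}$ with parallel subspace $\mathbf S$. For $\bar z\in\mathbf R^{\bar n}$ and $b\in\mathbf R^n$, let
$$\mathbf Q(b,\bar z)=\{\bar W:\bar W\bar z=b\},\qquad \mathbf N(\bar z)=\mathbf Q(0,\bar z),\qquad \mathbf T(\bar z)=\mathbf S\cap\mathbf N(\bar z).$$
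Let $\mathbf M(b,\bar z)$ consist of the points of $\mathbf A$ at least distance from $\mathbf Q(b,\bar z)$, with $\mathbf M(b,\bar z)=\mathbf A$ when $\mathbf Q(b,\bar z)$ is empty.

The set $\mathbf M(b,\bar z)$ is a translate of $\mathbf T(\bar z)$. For $\bar z=0$, the two sets are $\mathbf A$ and $\mathbf S$. For $\bar z\ne0$, pick $\bar G\in\mathbf Q(b,\bar z)$. The distance from $\bar W$ to $\mathbf Q(b,\bar z)$ is the norm of $P^\perp_{\mathbf N(\bar z)}(\bar W-\bar G)$. The image of $\mathbf A$ under this affine map has a unique point of least norm. The preimage of that point in $\mathbf A$ is $\mathbf M(b,\bar z)$, and it is a translate of $\mathbf S\cap\mathbf N(\bar z)$.

The *least-change update* of a matrix $\bar W$, which need not lie in $\mathbf A$, is $\bar W_+=P_{\mathbf M(b,\bar z)}\bar W$.

**PROPOSITION 2.1.** *Let $\bar W_*\in\mathbf R^{n\times\bar n}$ be arbitrary, and put $\bar E=\bar W-\bar W_*$, $\bar E_+=\bar W_+-\bar W_*$, and $P=P_{\mathbf T(\bar z)}$. Then*
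$$\|\bar E_+\|^2+\|P^\perp\bar E\|^2=\|\bar E\|^2+\|P^\perp\bar E_+\|^2\tag{2.1}$$
*and*
$$\bar E\bar z=(P^\perp\bar E)\bar z.\tag{2.2}$$

*Proof.* The change $\bar W_+-\bar W$ is orthogonal to $\mathbf T(\bar z)$, so $P\bar E_+=P\bar E$. Applying Pythagoras' theorem to $\bar E$ and to $\bar E_+$ gives (2.1). Equation (2.2) holds because $P\bar E\in\mathbf N(\bar z)$. □

## 3. The local convergence analysis.

Let $\lambda_k\to\lambda_*$. Let $\chi$ be a choice rule, which assigns a nonempty set $\chi(\bar x,\bar x_+)\subseteq\mathbf R^n$ to each pair of points. Starting from $\bar x_0=(x_0,\lambda_{k_0})$ and a matrix $\bar W_0$, both iterations of [2] can be written

$$\begin{aligned}
&t_k=\lambda_{k_0+k+1}-\lambda_{k_0+k},\qquad s_k=-K_kF(\bar x_k)+L_kt_k,\\
&\bar s_k=(s_k,t_k),\qquad \bar x_{k+1}=\bar x_k+\bar s_k,\qquad y_k\in\chi(\bar x_k,\bar x_{k+1}),\\
&\bar W_{k+1}=P_{\mathbf M(b_k,\bar z_k)}\bar W_k.
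\end{aligned}\tag{3.1}$$

The table below defines $[K,L]$ in terms of $\bar W$, and $b,\bar z$ in terms of $y$ and $\bar s=(s,t)$; subscripts carry over. It also defines the reference matrix $\bar W_*$, and hence $K_*$ and $L_*$. Here $\bar x_*=(x_*,\lambda_*)$ and $\bar J=[J_x,J_\lambda]=F'(\bar x_*)$.

| | Direct case, (4.1) of [2] | Inverse case, (4.11) of [2] |
|---|---|---|
| $\bar W$ | $[B,C]$ | $[K,L]$ |
| $[K,L]$ | $[B^{-1},-B^{-1}C]$ | $\bar W$ |
| $b$ | $y$ | $s$ |
| $\bar z$ | $(s,t)$ | $(y,t)$ |
| $\bar W_*$ | $P_{\mathbf A}\bar J$ | $P_{\mathbf A}[J_x^{-1},-J_x^{-1}J_\lambda]$ |

The following collects the assumptions made in [2] on $F$, $\mathbf A$, and $\chi$.

**STANDING HYPOTHESIS.**

(i) *$F(\bar x_*)=0$, $F$ is differentiable on an open convex set $\Omega\ni\bar x_*$, and $|F'(\bar x)-\bar J|\le\gamma|\bar x-\bar x_*|^p$ on $\Omega$, where $\gamma\ge0$ and $0<p\le1$.*

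(ii) *$B_*$ is invertible in the direct case, $J_x$ is invertible in the inverse case, and in both cases $|I-K_*J_x|\le r_x<1$.*

(iii) *There is an $\alpha\ge0$ such that, whenever $\bar x,\bar x_+\in\Omega$, $\bar s=\bar x_+-\bar x$, $y\in\chi(\bar x,\bar x_+)$, and $\bar G\in\mathbf M(b,\bar z)$,*
$$\|P^\perp_{\mathbf T(\bar z)}(\bar G-\bar W_*)\|\le\alpha\sigma^p,\qquad \sigma=\max\{|\bar x-\bar x_*|,|\bar x_+-\bar x_*|\}.\tag{3.2}$$

By (ii), $K_*$ is invertible. We write
$$\bar e_k=(u_k,v_k)=\bar x_k-\bar x_*,\qquad \sigma_k=\max\{|\bar e_k|,|\bar e_{k+1}|\},\qquad f_k=F(\bar x_k)-\bar J\bar e_k,$$
$$\bar E_k=\bar W_k-\bar W_*,\qquad P_k=P_{\mathbf T(\bar z_k)},\qquad D=I-K_*J_x,\qquad H=-(L_*+K_*J_\lambda).$$
The defect in the linearized error recursion is
$$\rho_k=Du_k+Hv_k+L_*v_{k+1}-u_{k+1}=L_*t_k-s_k-K_*\bar J\bar e_k.\tag{3.3}$$

For a sequence $a_k\to a_*$, the q-factor $Q_1\{a_k\}$ of [13] is $\limsup|a_{k+1}-a_*|/|a_k-a_*|$ if $a_k\ne a_*$ for all large $k$. It is $0$ if $a_k=a_*$ for all large $k$, and $+\infty$ in the remaining case. Convergence is q-linear if $Q_1<1$ and q-superlinear if $Q_1=0$. Whenever $Q_1\{a_k\}<q$, we have $|a_{k+1}-a_*|\le q|a_k-a_*|$ for all large $k$.

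Here are the two one-step inequalities.

**PROPOSITION 3.1.** *Assume the standing hypothesis, and suppose that step $k$ of (3.1) is defined.*

(a) *If $\bar x_k,\bar x_{k+1}\in\Omega$, then*
$$\|\bar E_{k+1}\|^2+\|P_k^\perp\bar E_k\|^2\le\|\bar E_k\|^2+\alpha^2\sigma_k^{2p}.\tag{3.4}$$

(b) *Given $q,h>0$, put $\Gamma=1+(|H|+q|L_*|)/h$. If the numbers $\mu_k,\mu_{k+1}$ satisfy*
$$|v_k|\le\mu_k,\qquad |v_{k+1}|\le\mu_{k+1}\le q\mu_k,\tag{3.5}$$
*then the weighted errors $w_j=|u_j|+\Gamma\mu_j$ satisfy*
$$w_{k+1}\le\max\{r_x,q+h\}\,w_k+|\rho_k|.\tag{3.6}$$

*Proof.* For (a), bound the last term of (2.1) by taking $\bar G=\bar W_{k+1}$ in (3.2). For (b), equation (3.3) gives
$$w_{k+1}\le r_x|u_k|+(|H|+q|L_*|+q\Gamma)\mu_k+|\rho_k|,$$
and the coefficient of $\mu_k$ is at most $(q+h)\Gamma$. □

The next theorem contains Theorems 4.1 and 4.3 of [2]. The tolerance $\eta$ expresses their assertion that the matrix errors are uniformly small.

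**THEOREM 3.2.** *Assume the standing hypothesis and one of the following:*
$$|\lambda_k-\lambda_*|\le\beta r_\lambda^k\ \text{ for all }k,\ \text{ with }r_\lambda\in(0,1);\tag{3.7}$$
$$Q_1\{\lambda_k\}=r_\lambda\in[0,1).\tag{3.8}$$
*Let $\max\{r_x,r_\lambda\}<r<1$ and $\eta>0$. Then there are $\epsilon_r,\delta_r>0$, $\Gamma\ge1$, and an integer $k_r$ with the following property. If $|x_0-x_*|<\epsilon_r$, $|\bar W_0-\bar W_*|<\delta_r$, and $k_0\ge k_r$, then (3.1) is well defined and, for all $k\ge0$,*
$$|\bar e_k|\le r^k\epsilon_r,\tag{3.9}$$
$$|\bar e_{k+1}|_\Gamma\le r|\bar e_k|_\Gamma\quad\text{if (3.8) holds}.\tag{3.10}$$
*Moreover, each $K_k$ is invertible, and $|\bar W_k-\bar W_*|$, $|K_k-K_*|$, and $|K_k^{-1}-K_*^{-1}|$ are at most $\eta$.*

*Proof.* Put $h=(r-\max\{r_x,r_\lambda\})/4$, $q=r-3h$, and $\tau=r-h$. Let $\mu_k=|v_k|$ if (3.8) holds, and $\mu_k=\beta r_\lambda^{k_0+k}$ otherwise. Since $q>r_\lambda$, (3.5) holds for every $k$ once $k_0$ is large, as we now assume. Take $\Gamma$ and $w_k$ from Proposition 3.1. Then $|\bar e_k|\le w_k$ and $|t_k|\le2w_k$.

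Substituting the step $s_k$ into (3.3) gives
$$\rho_k=(K_k-K_*)\bar J\bar e_k-(L_k-L_*)t_k+K_kf_k.$$
Now $K$, $K^{-1}$, and $L$ are continuous functions of $\bar W$ near $\bar W_*$, and $F$ is differentiable at $\bar x_*$. Hence there is a $\delta>0$, independent of $k$ and of the starting data, such that if $\|\bar E_k\|\le\delta$ and $w_k\le\delta$, then $K_k$ exists and is invertible, the three bounds by $\eta$ hold, and $|\rho_k|\le hw_k$. We take $\delta$ small enough that $\Omega$ contains the closed $\delta$-ball about $\bar x_*$.

Set
$$V_k=\|\bar E_k\|^2+c\,w_k^{2p},\qquad c=\frac{\alpha^2}{1-\tau^{2p}}.$$
We claim that the conditions
$$V_k\le\delta^2,\qquad w_k\le\delta\tag{3.11}$$
pass from $k$ to $k+1$. Indeed, under (3.11), inequality (3.6) gives
$$w_{k+1}\le(q+2h)w_k=\tau w_k.\tag{3.12}$$
Thus $\sigma_k\le w_k\le\delta$, so (3.4) applies and yields
$$V_{k+1}\le\|\bar E_k\|^2+(\alpha^2+c\tau^{2p})w_k^{2p}=V_k.$$
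This proves the claim.

Choose $\epsilon_r,\delta_r$ so that $w_0\le2\epsilon_r$ and $|\bar E_0|<\delta_r$ imply (3.11) for $k=0$. Choose $k_r$ so that $k_0\ge k_r$ ensures both (3.5) and $\Gamma\mu_0\le h\epsilon_r$. For the stated starting data we then have $|\bar e_0|\le\epsilon_r$ and $w_0\le(1+h)\epsilon_r$, so (3.11) and (3.12) hold for all $k$. Since $\tau(1+h)\le r$, we get $|\bar e_k|\le\tau^kw_0\le r^k\epsilon_r$ for $k\ge1$. Under (3.8), $w_k=|\bar e_k|_\Gamma$, and (3.12) gives (3.10). □

That proof discarded the term $\|P_k^\perp\bar E_k\|^2$ in (3.4). Keeping it gives Theorems 4.2 and 4.4 of [2].

**THEOREM 3.3.** *Assume the standing hypothesis. Let $\{\bar x_k\}$ be generated by (3.1) from any starting data and converge q-linearly to $\bar x_*$ in some norm, with $\bar s_k\ne0$ for all large $k$. In the inverse case, assume also that the matrices $K_k^{-1}$ exist and are bounded and that*
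$$g_k\equiv K_*y_k+L_*t_k-s_k=o(|\bar s_k|).\tag{3.13}$$
*Then*
$$\lim_{k\to\infty}|\rho_k|/|\bar e_k|=0.\tag{3.14}$$
*Furthermore, with $r_x=|D|$ and $r_\lambda=Q_1\{\lambda_k\}$, the following hold.*

(a) *For each $\epsilon>0$ there is a $\Gamma\ge1$ such that*
$$\limsup_{k\to\infty}|\bar e_{k+1}|_\Gamma/|\bar e_k|_\Gamma\le\max\{r_x,r_\lambda+\epsilon\}.$$

(b) *If $r_\lambda=0$, the convergence is q-superlinear if and only if $Du_k+Hv_k=o(|\bar e_k|)$.*

(c) *If $r_\lambda=0$, the convergence is q-superlinear provided that $\bar J\in\mathbf A$ in the direct case, or $[J_x^{-1},-J_x^{-1}J_\lambda]\in\mathbf A$ in the inverse case.*

*Remark.* In the direct case, $D=I-B_*^{-1}J_x$, $H=B_*^{-1}(C_*-J_\lambda)$, and $L_*=-B_*^{-1}C_*$. So (3.14), (a), and (b) are exactly (4.8), (4.9), and (4.10) of [2]. By equivalence of norms, (3.14) and (b) hold for any norms.

*Proof.* The convergence assumptions imply that $\bar e_k\ne0$ and $\bar x_k\in\Omega$ from some index $j$ on, that $\bar s_k=O(|\bar e_k|)$, and that $\sigma_k$ decays geometrically. Summing (3.4) gives
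$$\sum_{k\ge j}\|P_k^\perp\bar E_k\|^2\le\|\bar E_j\|^2+\alpha^2\sum_{k\ge j}\sigma_k^{2p}<\infty.$$
Hence $P_k^\perp\bar E_k\to0$. Also $\bar z_k=O(|\bar s_k|)$: this is trivial in the direct case, and in the inverse case it follows by solving (3.13) for $y_k$. Therefore $\bar E_k\bar z_k=o(|\bar e_k|)$ by (2.2). Differentiability gives $f_k=o(|\bar e_k|)$.

In the direct case, the step satisfies $\bar W_k\bar s_k=-F(\bar x_k)$, and (3.3) becomes
$$\rho_k=-K_*(\bar W_*\bar s_k+\bar J\bar e_k)=K_*(\bar E_k\bar z_k+f_k).$$
In the inverse case, the step satisfies $K_k(y_k+F(\bar x_k))=\bar W_k\bar z_k-s_k=\bar E_k\bar z_k+g_k$, and (3.3) becomes
$$\rho_k=g_k-K_*(y_k+\bar J\bar e_k)=g_k+K_*f_k-K_*K_k^{-1}(\bar E_k\bar z_k+g_k).$$
In each case every term of the last expression is $o(|\bar e_k|)$. This proves (3.14).

Part (a) is trivial if $r_\lambda=\infty$. Otherwise apply (3.6) for large $k$, with $\mu_k=|v_k|$, $q=r_\lambda+\epsilon/2$, and $h=\epsilon/2$.

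If $r_\lambda=0$, then $v_{k+1}=o(|\bar e_k|)$, so (3.3) and (3.14) give
$$\bar e_{k+1}=(Du_k+Hv_k,\,0)+o(|\bar e_k|).$$
This proves (b). Under the condition in (c), $K_*=J_x^{-1}$ and $L_*=-J_x^{-1}J_\lambda$. Then $D=0$ and $H=0$, and (b) applies. □

The usual application follows as in [2] and [8]. In the direct case, suppose that (i) holds, $J_x$ is invertible, $F'(\Omega)\subseteq\mathbf A$, and $\chi(\bar x,\bar x_+)=\{F(\bar x_+)-F(\bar x)\}$. Then $\bar W_*=\bar J$, and (ii) holds with $r_x=0$. The matrix $\bar G_0=\int_0^1F'(\bar x+\theta\bar s)\,d\theta$ lies in $\mathbf A\cap\mathbf Q(y,\bar s)=\mathbf M(y,\bar s)$, which is a translate of $\mathbf T(\bar s)$. So the left side of (3.2) is at most $\|\bar G_0-\bar J\|$, and (iii) follows from (i). Under (3.10), a zero step forces that iterate and all later ones to equal $\bar x_*$. Thus, *under these assumptions, q-superlinear convergence of the parameters gives local q-superlinear convergence of the iterates.* This covers the nonsquare first Broyden, Powell symmetric Broyden, and sparse Broyden updates of [2, §3.1].

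## Appendix.

We record two extensions that the proof allows. The first rests on the fact that the secant error enters (3.4) only through its square. The integral condition and the function $\phi$ below are those used by An [1] for BFGS updating.

**PROPOSITION A.1.** *Theorems 3.2 and 3.3 remain true if the standing hypothesis is weakened as follows. In place of* (i), *$F$ is defined on an open set $\Omega\ni\bar x_*$, vanishes at $\bar x_*$, and is differentiable at that point. In (3.2), $\alpha\sigma^p$ is replaced by $\omega(\sigma)$, where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and $\int_0^1\omega(t)^2\,dt/t<\infty$.*

*Proof.* The proofs of the two theorems used no smoothness of $F$ beyond differentiability at $\bar x_*$. The last term of (3.4) becomes $\omega(\sigma_k)^2$. For $0<\tau<1$, monotonicity of $\omega$ gives
$$\phi(w)\equiv\sum_{i\ge0}\omega(\tau^iw)^2\le\frac1{\log(1/\tau)}\int_0^{w/\tau}\frac{\omega(t)^2}{t}\,dt.$$
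Thus $\phi$ is finite and nondecreasing, tends to $0$ with $w$, and satisfies $\omega(w)^2+\phi(\tau w)=\phi(w)$. In the proof of Theorem 3.2, use $V_k=\|\bar E_k\|^2+\phi(w_k)$. In the proof of Theorem 3.3, geometric decay of $\sigma_k$ and finiteness of $\phi$ give $\sum\omega(\sigma_k)^2<\infty$. □

For example, $\omega(t)=1/\log(1/t)$ near $0$ is allowed. Summing the bounded deterioration inequality $\|\bar E_{k+1}\|\le\|\bar E_k\|+\omega(\sigma_k)$ along a geometric sequence gives no bound for this modulus, since $\sum\omega(\tau^k)$ diverges.

The second extension gives a rate for iterates known only to converge r-linearly, which is what Theorem 3.2 provides under (3.7).

**PROPOSITION A.2.** *Assume the standing hypothesis, and let $\{\bar x_k\}$ be generated by (3.1) with $\limsup|\bar e_k|^{1/k}<1$. In the inverse case, assume also (3.13) and that the matrices $K_k^{-1}$ exist and are bounded. Then*
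$$\limsup_{k\to\infty}|\bar e_k|^{1/k}\le\max\Big\{r_x,\ \limsup_{k\to\infty}|\lambda_k-\lambda_*|^{1/k}\Big\}.$$

*Proof.* With $|\bar s_k|\le2\sigma_k$ in place of $\bar s_k=O(|\bar e_k|)$, the proof of (3.14) gives $\rho_k=o(\sigma_k)$. Let $h>0$ and $q>\limsup|\lambda_k-\lambda_*|^{1/k}$. Then $\mu_k=\beta q^k$ satisfies (3.5) for some $\beta>0$. Since $\sigma_k\le w_k+w_{k+1}$, inequality (3.6) gives
$$(1-o(1))\,w_{k+1}\le(\max\{r_x,q+h\}+o(1))\,w_k.$$
As $|\bar e_k|\le w_k$, it follows that $\limsup|\bar e_k|^{1/k}\le\max\{r_x,q+h\}$. Now let $q$ and $h$ decrease to their lower bounds. □
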